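# Greedy Streaming Hypergraph Partitioning without Pólya Urns

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, Iglesias and Vojnovic [1] state that a greedy streaming algorithm achieves balanced recovery of hidden co-clusters of $r$ topics, provided that items pick home topics with probability $p\ge 2\log r/r$ and the noise is small. This theorem cannot be proved at full strength, because it is false as stated. We give inputs that satisfy its hypotheses and on which a cluster stays split forever. We also show that for $p=2\log r/r$, even without noise, one component collects almost all topics. We then give a short proof of a corrected, weaker theorem. It keeps the original noise threshold, but requires $p\ge 7\sqrt{\log r/r}$, noise that is not concentrated on any cluster, and enough capacity. The proof uses one exponential moment and an induction, and needs no urn process.

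## 1 Introduction

Many data sets consist of items, such as documents or users, each associated with a set of topics. When the items are spread over servers, each server must store the topics of its items, so similar items should be kept together.

**Problem Definition.** In streaming min-max hypergraph partitioning, each arriving item is placed for good on one of $k$ components. The aim is to keep the largest number of distinct topics on a component small. The greedy algorithm sends an item to the component that already holds most of its topics, subject to a capacity constraint.

The Recovery Theorem of [1] concerns random inputs with $\ell$ hidden clusters of $r$ topics, home probability $p$ and noise probability $q$. It asserts that greedy achieves balanced recovery whenever

$$k\ge2,\qquad \ell\ge k\log k,\qquad p\ge \frac{2\log r}{r},\qquad q\le\frac{\log r}{rk}. \tag{1}$$

Its Corollary 1 bounds the expected maximum load by $2.4\,r\ell/k$.

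**Contribution.** We show that (1) implies neither conclusion (Theorems 2 and 3), and we prove recovery under additional hypotheses (Theorem 1). Our positive result therefore falls short of the published statement. We do not claim that its hypotheses are the weakest possible.

The proof rests on the observation that few items matter. Suppose that one component holds every topic used so far by the items of a cluster. Then a further item of that cluster can change the state only if it uses a new topic, which happens at most $3r/2$ times in the whole infinite stream. A single tail bound, which concerns the input alone, shows that each such item follows the first item of its cluster. This treats all components, all clusters and the noise at once.

## 2 Problem Definition and Basic Results

**Input.** The topics form disjoint clusters $C_1,\dots,C_\ell$ of size $r$. Cluster $h$ has a fixed noise set $Q_h$ of at most $r/2$ topics outside $C_h$. Items are independent. Each picks a uniformly random *home* $h$, and then includes each topic of $C_h$ with probability $p$ and each topic of $Q_h$ with probability $q$, independently. We call it an *$h$-item*, and identify item $t$ with its topic set $R_t$. This is the model $\mathsf{HC}$ of [1], run as an infinite stream. Logarithms are natural.

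**The Problem.** Let $S_j$ be the union of the items placed on component $j$. Its *load* is $|S_j|$. Given a *slack* $c\in[0,\infty]$, component $j$ is *eligible* if $|S_j|\le\min_i|S_i|+c$.

**Definition 1.** A run *recovers the clusters with error $\varepsilon$* if there are components $j(1),\dots,j(\ell)$ such that, from some time on, an arriving $h$-item goes to $j(h)$ with conditional probability at least $1-\varepsilon$ given the past. The run is *$B$-balanced* if its maximum load is eventually at most $B$ times its average load.

Definition 2 of [1] asks for the error to vanish as the stream grows. The proof there aims at an error and a failure probability that are polynomially small in $r$. Theorem 2 excludes both readings.

**Basic Results.** Balance on its own needs no assumption on the density or the noise.

**Proposition 1.** *If $p>0$, any algorithm that uses only eligible components is almost surely $B$-balanced with $B=1+(c+3r/2)k/(r\ell)$.*

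*Proof.* An item has at most $3r/2$ topics and the minimum load never decreases. So no load exceeds the minimum by more than $c+3r/2$. Once all topics have appeared, the average load is at least $r\ell/k$. ∎

The difficulty is to obtain balance and recovery together.

## 3 Streaming Algorithm and the Recovery Guarantee

> **Algorithm 1 (greedy [1]).** Start with all $S_j$ empty. When an item $R$ arrives, choose an eligible component $j$ of maximum *score* $|R\cap S_j|$, and set $S_j\leftarrow S_j\cup R$.

The pseudocode of [1] breaks ties in favour of a least loaded component, while its proof breaks them at random. We treat both the *least-loaded rule*, with any remaining tie broken uniformly at random, and the *random rule*. Either rule amounts to a priority order on the components, chosen before the item is drawn. Under the random rule these orders are uniform and independent of each other and of the input.

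### 3.1 The Recovery Theorem

**Theorem 1 (Corrected Recovery Theorem).** *Let $r$ be sufficiently large. Assume (1), $\ell\le r$, and*

$$p\ge7\sqrt{\frac{\log r}{r}},\qquad \sum_{g}|Q_g\cap C_h|\le\frac{3r}{4}\quad\text{for every }h. \tag{2}$$

*Let $B=9$ for the random rule and $B=11+3\log k$ for the least-loaded rule.*

*(a) If $c=\infty$, then with probability at least $1-2r^{-2}$ greedy recovers the clusters with error $e^{-pr/4}$.*

*(b) If $c\ge Br\ell/k$, then with probability at least*

$$1-\frac1r-e^{-2\ell/k}-kqr(p+\ell q)$$

*greedy recovers the clusters with the same error, keeps every load at most $Br\ell/k$, and is $B$-balanced.*

**Remarks.** The sum in (2) is at most $r/2$ on average over $h$, so that condition only forbids concentrated noise. In (b), we have $e^{-2\ell/k}\le k^{-2}$. The last term is zero when $q=0$. For every $q$ allowed by (1), it tends to zero if $p=o(1/\log r)$ and $\ell=o(r/\log^2r)$.

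That term cannot simply be dropped. Fix $k$ and $\ell$, take $c=\infty$, $p=1$ and $q=\log r/(rk)$, and let each $Q_h$ contain $\lfloor r/(2\ell)\rfloor$ topics of every other cluster. With probability tending to one, every item meets $R_1$ until all clusters have appeared. All clusters then start on the same component, and the proof below shows that the other components stay empty.

### 3.2 Proof

**Preliminaries.** We take $c=\infty$ until the final argument. The first $h$-item is the *founder* of cluster $h$, and the component $j(h)$ that receives it is the *owner* of $h$. A later $h$-item is *novel* if it contains a topic found in no earlier $h$-item. A topic is *private* if it lies in no noise set. By (2), every cluster has at least $r/4$ private topics.

Suppose that item $t$ is not a founder. Let $V_t$ be the union of the earlier items with the same home, let $W_t$ be the union of the earlier items with other homes, and put

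$$Z_t=|R_t\cap V_t|-|R_t\cap W_t|.$$

This quantity does not depend on the algorithm.

**Step 1: Recovering All Clusters.**

**Lemma 1.** *With probability at least $1-2r^{-2}$, every novel item $t$ has $Z_t>0$.*

*Proof.* Let $n_h$ count the $h$-items so far. For $g\ne h$, the process $(3/2)^{n_g-2n_h}$ is a nonnegative supermartingale, since $3/2+4/9\le2$. It starts at $1$, so it ever reaches a level $a$ with probability at most $1/a$. Hence, except with probability $\ell^2(2/3)^{10\log r}\le r^{-2}$,

$$n_g\le 2n_h+10\log r\qquad\text{for all }g,h\text{ and at all times.}\tag{3}$$

Condition on a sequence of homes satisfying (3). The occurrences of different topics are now independent.

Fix a non-founder $t$ with home $h$, and take the counts $n_g$ just before it arrives. Write $Z_t=\sum_x\xi_x$, where the contributions $\xi_x\in\{-1,0,1\}$ of the topics are independent. Let $\mu_\pm=\sum_x\Pr[\xi_x=\pm1]$.

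A private topic lying in both $R_t$ and the founder of $h$ contributes $1$, so $\mu_+\ge p^2r/4$. A topic contributing $-1$ lies in $R_t$. It either belongs to $Q_h$, or belongs to $C_h$ and has so far appeared only as noise. Using (2), (3), $np(1-p)^n\le1/e$ and $qr\le\frac12\log r$, we get

$$
\begin{aligned}
\mu_-&\le q|Q_h|+p(1-p)^{n_h}\sum_{g\neq h} q\,n_g\,|Q_g\cap C_h|\\
&\le\frac{qr}2+\frac{3qr}4\Big(\frac2e+10p\log r\Big)\le\log r+4p\log^2r .
\end{aligned}
$$

By (2), $p^2r\ge49\log r$ and $p\log^2r=o(p^2r)$. Therefore

$$\Pr[Z_t\le2]\le4\,\mathbb E\,2^{-Z_t}\le4e^{-\mu_+/2+\mu_-}\le r^{-5}.$$

Let $A_{t,x}$ be the event that $t$ is the first $h$-item containing $x$. It depends only on topic $x$, so it is independent of $Z_t-\xi_x$. Thus

$$\Pr[A_{t,x},\ Z_t\le0]\le\Pr[A_{t,x}]\,\Pr[Z_t-\xi_x\le1]\le r^{-5}\Pr[A_{t,x}].$$

For fixed $h$ and $x\in C_h\cup Q_h$, the events $A_{t,x}$ are disjoint. Summing over $t$, $x$ and $h$ gives at most $\frac32r\ell\cdot r^{-5}\le r^{-2}$. ∎

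**Lemma 2.** *On the event of Lemma 1, each $S_j$ is at all times the union of the items seen so far from the clusters owned by $j$.*

*Proof.* We use induction on the items. A founder preserves the claim by definition. Let $t$ be a later $h$-item. By induction, $S_{j(h)}\supseteq V_t$, while $S_i\subseteq W_t$ for every $i\ne j(h)$.

If $t$ is novel, then $Z_t>0$, so it goes to $j(h)$. Otherwise $R_t\subseteq S_{j(h)}$, and the maximum score is $|R_t|$. Whichever component receives the item then already contains it, and no set changes. ∎

Almost surely the $h$-items eventually exhaust the topics they can use. From then on, by Lemma 2, the owner contains every $h$-item, and no other component contains a private topic of $C_h$. So every $h$-item with a private topic goes to its owner. An item has no private topic with probability at most $(1-p)^{r/4}\le e^{-pr/4}$. This proves (a).

**Step 2: Balance.** It remains to count the founders on each component.

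**Lemma 3.** *Except with probability $r^{-2}+e^{-2\ell/k}+kqr(p+\ell q)$, each component owns at most $\frac23B\ell/k$ clusters.*

*Proof.* Call a founder *isolated* if it is disjoint from all earlier items. Such an item is placed by the tie rule alone. For $g\neq h$, the expected number of $g$-items before the founder of $h$ is $1$. So the expected number of non-isolated founders is at most

$$\sum_{h}\sum_{g\ne h}\big(pq|C_h\cap Q_g|+pq|Q_h\cap C_g|+q^2|Q_h\cap Q_g|\big)\le\ell qr(p+\ell q).$$

By Markov's inequality there are at most $\ell/k$ of them, except with probability $kqr(p+\ell q)$.

Let $s=\lceil5\ell/k\rceil$. Since $k\le e^{\ell/k}$,

$$k\binom\ell s k^{-s}\le k(e/5)^{s}\le e^{-2\ell/k}.\tag{4}$$

*Random rule.* The left side of (4) bounds the probability that some component has top priority for $s$ or more founders. Otherwise each component owns at most $6\ell/k$ clusters.

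*Least-loaded rule.* Let $t_0=\lceil\ell\log k\rceil$. The probability that $s$ or more founders arrive after time $t_0$ is at most $\binom\ell s(1-s/\ell)^{t_0}\le\binom\ell sk^{-s}$, which (4) also bounds. By the Chernoff bound, the first $t_0$ items all have size between $\frac34pr$ and $\frac32pr$, except with probability $r^{-2}$.

Suppose that an isolated founder arrives by time $t_0$ and joins $a$ earlier isolated founders on component $j$. These are disjoint and $j$ is least loaded, so

$$\tfrac34pr\,a\le|S_j|\le\tfrac32pr\,(t_0-1)/k.$$

Thus $a\le2(\ell/k)\log k$. Adding this founder, the late founders and the non-isolated ones, and using $\ell\ge k$, gives at most $(7+2\log k)\ell/k$ clusters. ∎

**Final Argument.** By Lemma 2, a cluster adds at most $3r/2$ topics to its owner and none elsewhere. By Lemma 3, all loads therefore stay at most $Br\ell/k$. A slack $c\ge Br\ell/k$ never excludes a component, so the run is the same as for $c=\infty$. The average load is eventually at least $r\ell/k$, which proves (b). ∎

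## 4 Counterexamples

The proof of Theorem 1 does not use this section. Both results below hold for either tie rule and for every choice of slack $c=c(r)$.

### 4.1 A Cluster Can Stay Split

**Theorem 2.** *Let $k=2$. For every large odd $r$ there is an instance satisfying (1) on which, with probability bounded away from zero, greedy does not recover the clusters with any error $\varepsilon<1/4$.*

*Proof. Case $c<r$.* Take $\ell=2$, $p=1$ and $q=0$. With probability $1/16$ the first four homes are $1,1,2,2$. The slack forces each pair of equal items onto different components. Both components then hold all topics, and every later item is placed by a fair coin.

*Case $c\ge r$.* Take $\ell=6$, $p=1/2$ and $q=r^{-3}$. Fix $x\in C_1$ and $y\in C_4$. Let $Q_1=Q_4=\emptyset$, let $Q_2,Q_3$ be the two halves of $C_4\setminus\{y\}$, and let $Q_5,Q_6$ be the two halves of $C_1\setminus\{x\}$. Call component 1 the *side* of clusters $1,2,3$, and component 2 the side of clusters $4,5,6$. We show that with probability bounded away from zero the run reaches

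$$S_1=C_1\cup C_2\cup C_3\cup(C_4\setminus\{y\}),\qquad S_2=C_4\cup C_5\cup C_6\cup(C_1\setminus\{x\}).\tag{5}$$

With probability $1-o(1)$, the first $r$ items have the following properties:

- They contain no noise, and they cover every cluster.
- Any two of them with the same home intersect.
- For $i\le3$, the first $i$ items of each cluster cover $(1-2^{-i})r+o(r)$ topics.

We also require that the first 18 items form three rounds, each presenting all six homes in three consecutive pairs of opposite sides, and that the first six items go to their own sides. This has probability bounded away from zero. Indeed, all scores in the first round are zero, so the receiving component is fixed before the home is drawn. The second item of a pair goes to the other, less loaded, component with probability at least $1/2$. Each home is suitable with probability at least $1/6$.

Items $7,\dots,r$ now go to their own sides, where alone their score is positive. The slack does not interfere, because the loads differ by at most $r/2+o(r)$ during the three rounds and then lie in $[21r/8-o(r),3r]$. After $r$ items, each side holds exactly its three clusters.

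Between this state and (5), both loads lie in $[3r,4r]$, so both components are eligible. An item contained in its own side changes nothing. Any other item has home in $\{2,3,5,6\}$ and a noise topic new to its side, and its home topics are held by its side alone. While such an item is possible, it has probability at least $q/6$. Conditionally, it therefore has more than $r/4$ home topics and fewer than $r/4$ noise topics, except with probability $e^{-\Omega(r)}$, and so it goes to its side. Fewer than $2r$ such items lead to (5), which never changes again.

In state (5), a 1-item goes to component 1 if it contains $x$, and is tied otherwise. A 4-item goes to component 2 if it contains $y$, and is tied otherwise. If a tie goes to component 1 with probability $\theta$, these items go to their sides with probabilities $(1+\theta)/2$ and $1-\theta/2$. One of these numbers lies in $[1/2,3/4]$. ∎

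Only the case $c<r$ relies on breaking the remaining ties at random. If they were broken by index, that run would send all later items to one component. It would then meet Definition 1 formally, but at the worst possible load.

### 4.2 The Logarithmic Threshold Is Too Low

**Theorem 3.** *Fix $k,\ell\ge2$ and $\varepsilon>0$, and let $p=2\log r/r$ and $q=0$. With probability tending to one as $r\to\infty$, some component holds at least $(1-\varepsilon)r$ topics of every cluster after $O(r/\log r)$ items.*

For $k\ge3$ and $\ell\ge k\log k$, this contradicts the bound $2.4\,r\ell/k$ of [1, Corollary 1]. The idea is that two clusters start alike, and run out of topics before greedy can amplify their random differences.

*Proof.* Let $d=pr=2\log r$. Choose $K$ with $e^{-K/(k\ell)}<\varepsilon$, and let $T=\lfloor K/p\rfloor$. Implied constants may depend on $k,\ell,K$. Let $N^h_j$ count the $h$-items placed on $j$. The *profile* of cluster $h$ is the vector $u^h=(u^h_A)_{A\subseteq[k]}$, where $u^h_A$ counts the topics of $C_h$ held by exactly the components in $A$. Let $\mathcal F_t$ be the history of the first $t$ items together with the next priority order.

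*Item counts determine topic counts.* Fix the homes and any assignment of the first $t\le T$ items. The topics are then independent. By Hoeffding's inequality, each $u_A^h$ is within $rd^{-1/4}$ of its mean, except with probability $2e^{-2r/\sqrt d}$. There are only $e^{O(r/d)}$ assignments. So with probability $1-o(1)$, throughout the first $T$ steps of the actual run,

$$
\begin{aligned}
|S_j\cap C_h|&=r\big(1-(1-p)^{N_j^h}\big)+o(r),\\
u^h_{\{j\}}&\ge re^{-K}\big(1-(1-p)^{N_j^h}\big)-o(r).
\end{aligned}\tag{6}
$$

At time $T$ some $N^h_j$ is at least $T/(k\ell)$, and then $j$ holds at least $(1-e^{-K/(k\ell)}-o(1))r$ topics of $C_h$. It now suffices to show, for each $g\neq1$, that $D_t=\|u^1(t)-u^g(t)\|_1$ satisfies $D_T=o(r)$ in probability.

*Close decisions are rare.* The *margin* of an item is the difference between its two highest eligible scores, or $\infty$ if only one component is eligible. Let $\pi_t$ be the probability, given $\mathcal F_t$, that a fresh 1-item has margin at most 3. We claim that

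$$\mathbb E\sum_{t<T}p\,\pi_t=o(1).\tag{7}$$

The left side is $p\ell$ times the expected number of 1-items of margin at most 3 among the first $T$ items. Fix $\delta>0$. At most $k(\delta/p+1)$ of the 1-items go to a component that currently has $N_j^1<\delta/p$. Under (6), all the others go to a component with $u^1_{\{j\}}\ge\eta r$, where $\eta=\eta(\delta,K)>0$.

The score of any such component includes a $\mathrm{Bin}(u^1_{\{j\}},p)$ summand that is independent of the rest of the item and affects no other score. This summand takes each value with probability $O((\eta d)^{-1/2})$. So the score is within 3 of the best competing score with probability $o(1)$. The expected count is therefore at most $k\delta/p+o(T)$, including the contribution from the failure of (6). Since $\delta$ is arbitrary, (7) follows.

*Profiles stay close.* Given $\mathcal F_t$, choose a bijection $C_1\to C_g$ that preserves the set of components holding a topic, except on at most $D_t$ *exceptional* topics. Draw a 1-item $R$ and let $R'$ be its image, which is distributed as a $g$-item. The conditional drift of $u^1-u^g$ is $1/\ell$ times the expected difference between the profile changes that $R$ and $R'$ would cause.

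If both would go to the same component, this difference has norm at most 4 per exceptional topic in $R$. In any case it has norm at most $4|R|$.

Both items face the same eligible set and priority order. They can therefore go to different components only in two cases:

- $R$ contains at least two exceptional topics. This has probability at most $p^2D_t^2$.
- $R$ contains exactly one exceptional topic and has margin at most 2. Inserting a given topic changes the margin by at most 1, so this has probability at most $D_t\,p\,\pi_t$.

The Chernoff bound gives $\mathbb E[|R|;\,|R|>6d]\le r2^{-6d}\le1/r$. The drift thus has norm at most

$$4pD_t+24d\,(p\pi_tD_t+p^2D_t^2)+4/r.$$

The martingale part of $u^1-u^g$ has second moment $O(Td^2)=O(rd)$ at time $T$. By Doob's maximal inequality, its norm stays below $r^{0.6}$ with probability $1-o(1)$. Then, for $t\le T$ up to and including the first time that $D_t>r^{0.7}$,

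$$D_t\le2r^{0.6}+\sum_{s<t}a_sD_s,\qquad a_s=4p+24dp\,\pi_s+24dp^2r^{0.7}.$$

By induction (the discrete Gronwall inequality), $D_t\le2r^{0.6}\prod_{s<t}(1+a_s)$. By (7) and Markov's inequality, $\sum_{s<T}a_s=o(\log r)$ in probability. Hence, with probability $1-o(1)$, $D_t$ does not exceed $r^{0.7}$ by time $T$. ∎

## 5 Related Work

The model, the algorithm and the recovery question come from Alistarh, Iglesias and Vojnovic [1]. We know of no other proof of their theorem and of no earlier correction. Their argument adapts Stanton's Pólya urn analysis of streaming graph partitioning [4]. Lemma 4 of their supplement replaces a component's advantage in topics by its advantage in items. The preceding estimate relates the two only up to an additive constant, which does not control small advantages. Moreover, an urn has unlimited time to produce a winner, while a cluster has only $r$ topics.

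The balls-into-bins use of $\ell\ge k\log k$ in our Lemma 3 follows [1, 4]. Comparing an arriving vertex with a representative of its cluster is also an established idea. Tsourakakis [5] does so by counting common neighbours. Neumann and Miettinen [3] use the first vertex of each cluster as a centre, in a dense bipartite model. Their algorithms store representatives explicitly, whereas our founders appear only in the analysis. The Doob–Gronwall estimate in Theorem 3 is the standard one from the differential equation method [2, 6], applied here to the difference between two clusters.

## 6 Conclusion

Greedy recovery has a short proof when items from the same cluster overlap substantially and the noise is spread out. The original conditions (1) guarantee neither recovery nor the claimed load. We leave open the true threshold for $p$ between the orders $\log r/r$ and $\sqrt{\log r/r}$, and whether the factor $\log k$ is needed for the least-loaded rule.
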